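# A Short Proof of the Stochastic Adjoint Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li, Wong, Chen and Duvenaud that the pathwise gradient of a loss through a Stratonovich stochastic differential equation (SDE) is obtained by solving a backward SDE from the terminal state. Existing proofs import the theory of stochastic flows of diffeomorphisms or the theory of rough paths. Ours uses standard Itô calculus and one conservation law for the difference of two solutions. Applied forward in time, this law reduces the reconstruction of the trajectory to uniqueness for a Lipschitz SDE. Applied backward in time, it proves that the solution is differentiable in its starting point and identifies the derivative.

## 1. Introduction

For an ordinary differential equation, the adjoint method computes the gradient of a terminal loss by integrating the state and a covector backward in time (Chen et al., 2018). Li et al. (2019, Theorem 3.1) proved that the same recipe is correct for Stratonovich SDEs. The obstacle in the stochastic case is that the backward solve starts from a point that depends on the entire driving noise, so it is not adapted to the backward Brownian filtration.

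Li et al. pass this obstacle by citing Kunita's theorem that an SDE generates a flow of diffeomorphisms whose inverse solves the backward equation. They then differentiate that equation and invert its Jacobian. Later proofs use rough paths instead (Kidger, 2022; Cass and Salvi, 2024). In both approaches, most of the work lies in the imported theory.

This paper uses neither theory. We attach an adjoint to a *pair* of solutions, replacing the Jacobian of each vector field by its average over the segment between them. This *secant adjoint* recovers the initial difference of the two solutions from their current difference. The resulting identity is used twice.

- **Forward.** It shows that the solution map is injective and that preimages of null sets are null. If the starting point is Gaussian, the reversed noise therefore remains a semimartingale when the endpoint is revealed. Ordinary uniqueness then forces the backward solve to retrace the forward path.
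- **Backward.** It becomes an exact formula for finite differences of the forward solution. Letting the two points merge gives the gradient.

The whole proof contains one estimate, the usual Gronwall bound on moments. Table 1 in Appendix A compares its prerequisites with those of earlier proofs, and Appendix D credits the classical ideas it draws on.

## 2. Background

We set up the equations of Li et al. (2019). Appendix B states the textbook facts that we use.

### 2.1. Forward and Backward Equations

Let $W$ be an $m$-dimensional Wiener process on $[0,T]$, and let $\mathcal F_{s,t}$ be the completed $\sigma$-algebra generated by its increments on $[s,t]$. The coefficients $b,\sigma_1,\dots,\sigma_m:\mathbb R^d\times[0,T]\to\mathbb R^d$ are of class $C_b^{\infty,1}$: their derivatives $\partial_x^\alpha\partial_t^\beta$ with $\beta\le1$ are continuous and bounded. For now the coefficients themselves are also bounded. Appendix C removes this restriction by a cutoff.

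Write $V_0=b$, $V_i=\sigma_i$ for $i\ge 1$, and $W^0_t=t$. The forward equation is

$$
\Phi_t(z)=z+\sum_{i=0}^m\int_0^t V_i(\Phi_r(z),r)\circ \mathrm dW^i_r. \tag{1}
$$

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be differentiable, and treat gradients as row vectors. For a deterministic terminal point $y$, the backward system is

$$
\begin{aligned}
\Psi_s(y)&=y-\sum_{i=0}^m\int_s^T V_i(\Psi_r(y),r)\circ\check{\mathrm d}W^i_r,\\
\tilde A_s(y)&=\nabla\mathcal L(y)+\sum_{i=0}^m\int_s^T \tilde A_r(y)\,\nabla V_i(\Psi_r(y),r)\circ\check{\mathrm d}W^i_r .
\end{aligned}\tag{2}
$$

A backward Stratonovich integral is the limit of the usual trapezoidal sums, with an integrand adapted to $(\mathcal F_{r,T})_r$. So (2) is an ordinary SDE in reversed time. Explicitly, let $B_u=W_{T-u}-W_T$, which is an $m$-dimensional Wiener process, and put

$$
B^0_u=u,\qquad \hat V_0(x,u)=-b(x,T-u),\qquad \hat V_i(x,u)=\sigma_i(x,T-u)\quad(i\ge1).
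$$

For $\hat\Psi_u=\Psi_{T-u}$ and $\hat A_u=\tilde A_{T-u}$, the system (2) reads

$$
\mathrm d\hat\Psi_u=\sum_{i=0}^m\hat V_i(\hat\Psi_u,u)\circ \mathrm dB^i_u,\qquad
\mathrm d\hat A_u=-\sum_{i=0}^m\hat A_u\nabla\hat V_i(\hat\Psi_u,u)\circ \mathrm dB^i_u. \tag{3}
$$

The first of these equations has the same form as (1).

### 2.2. Itô Maps

The solution maps are $\mathsf G(z,W)=\Phi_T(z)$ and $\mathsf F(y,W)=\tilde A_0(y)$. By linearity, $\tilde A_s(y)=\nabla\mathcal L(y)K_s(y)$, where the matrix $K_s(y)$ solves the second equation of (2) with terminal value $I_d$. We use the versions of $\Phi$, $\Psi$ and $K$ that are continuous in time and space. Lemma 3.1 constructs them.

This choice is implicit in the use of flows by Li et al., and some choice is needed because $\mathsf F$ will be evaluated at a point that depends on $W$. For example, if $d=m=1$, $b=0$ and $\sigma_1=1$, one can alter $\mathsf F$ arbitrarily on $\{y=z+W_T\}$ and still solve (2) for each fixed $y$.

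## 3. Sensitivities via a Secant Adjoint

Define the averaged Jacobians

$$
M_i(x,x',t)=\int_0^1\nabla V_i\big(x'+\theta(x-x'),t\big)\,\mathrm d\theta .
$$

They satisfy $V_i(x,t)-V_i(x',t)=M_i(x,x',t)(x-x')$ and $M_i(x,x,t)=\nabla V_i(x,t)$. The *secant adjoint* of (1) is the matrix process $H_t=H_t(z,z')$ that solves

$$
\mathrm dH_t=-\sum_{i=0}^m H_t\,M_i\big(\Phi_t(z),\Phi_t(z'),t\big)\circ\mathrm dW^i_t,\qquad H_0=I_d. \tag{4}
$$

**Lemma 3.1 (Conservation law):**
*The processes $\Phi$ and $H$ have versions that are jointly continuous in $(t,z,z')$. Almost surely, for all $t,z,z'$,*

$$
H_t(z,z')\,\big(\Phi_t(z)-\Phi_t(z')\big)=z-z'. \tag{5}
$$

The identity is the product rule, and the continuity comes from Kolmogorov's criterion. The proof is in Appendix F.

Apply Lemma 3.1 also to the first equation of (3), and write $K_s(y,y')$ for its secant adjoint at time $u=T-s$. Then $\Psi$ and $K$ are jointly continuous, and almost surely, for all $y,y'$,

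$$
K_0(y,y')\,\big(\Psi_0(y)-\Psi_0(y')\big)=y-y'. \tag{6}
$$

When $y=y'$, the equation for this secant adjoint is the second equation of (3). Hence $K_s(y,y)$ is the continuous version of $K_s(y)$, and

$$
\mathsf F(y,W)=\nabla\mathcal L(y)\,K_0(y,y). \tag{7}
$$

**Lemma 3.2 (Retracing the path):**
*Almost surely, $\Psi_t(\Phi_T(z))=\Phi_t(z)$ for all $t$ and $z$.*

Appendix G deduces this from (5) with no further estimate. We can now prove the theorem.

**Theorem 3.3 (Li et al., 2019, Theorem 3.1):**
*Almost surely, $\Phi_T$ is a continuously differentiable bijection of $\mathbb R^d$ with inverse $\Psi_0$, and for all $z$ the gradient $A_{0,T}(z):=\nabla(\mathcal L\circ\Phi_T)(z)$ satisfies*

$$
A_{0,T}(z)=\tilde A_0(\Phi_T(z))=\mathsf F(\mathsf G(z,W),W). \tag{8}
$$

**Proof.** Since (6) holds for all $y,y'$ simultaneously, we may take $y=\Phi_T(z)$ and $y'=\Phi_T(z')$. By Lemma 3.2,

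$$
\Phi_T(z)-\Phi_T(z')=K_0\big(\Phi_T(z),\Phi_T(z')\big)\,(z-z').
$$

The matrix on the right is continuous in $(z,z')$. Thus $\Phi_T$ is continuously differentiable, with $\nabla\Phi_T(z)=K_0(\Phi_T(z),\Phi_T(z))$. The chain rule and (7) give (8).

Finally, $\Psi_0\circ\Phi_T=\mathrm{id}$ by Lemma 3.2, and $\Psi_0$ is injective by (6). So the two maps are mutually inverse. ∎

Li et al. define $\tilde A_0$ as $A_{0,T}\circ\Phi_T^{-1}$ and derive (2) from that definition. Theorem 3.3 shows that their definition agrees with ours. Their printed statement has $\tilde A_0(z)$ as its middle term, but the sentence following it evaluates this term at the endpoint, as in (8). The same proof applies on any subinterval $[s,t]$.

## Appendix A. Comparison of Prerequisites

Table 1: How each proof obtains the two main facts behind the theorem.

| Proof | The backward solve retraces the path | The adjoint equals the gradient |
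|---|---|---|
| Li et al. (2019) | Kunita's theorem on diffeomorphic flows and their inverses | Differentiability of flows, differentiation under the stochastic integral, inversion of the Jacobian |
| Rough paths (Hodgkinson et al., 2020; Kidger, 2022; Cass and Salvi, 2024) | Brownian rough path, solution theory for rough equations, identification with Stratonovich solutions | Smooth approximation in a rough path metric, universal limit theorem |
| This paper | Identity (5), Girsanov's theorem, Lipschitz uniqueness | Substitution in (6) |

## Appendix B. Additional Background

Besides Itô's formula and its Stratonovich form, we use the following facts. For (T1)–(T3) see Protter (2005, Chapters II, III and V). For (T4) and (T5) see Revuz and Yor (1999, Sections IV.4 and I.2). Filtrations are given their usual augmentation.

**(T1) Lipschitz SDEs.** Let $Z^0,\dots,Z^m$ be continuous semimartingales. Let $f_i(x,t,\omega)$ be continuous and adapted for each $x$, and uniformly Lipschitz in $x$. Then the Itô equation $\mathrm dU=\sum_i f_i(U,t)\,\mathrm dZ^i$ has a unique continuous adapted solution for each initial value measurable at time $0$. Uniqueness also holds up to any stopping time.

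**(T2) Riemann sums.** Let $Z$ be a continuous semimartingale and $U$ a continuous adapted process. Along deterministic partitions with mesh tending to $0$, left-point sums converge in probability to $\int U\,\mathrm dZ$. If $U$ is also a semimartingale, then $\sum\Delta U\,\Delta Z$ converges in probability to the covariation $[U,Z]$.

**(T3) Girsanov's theorem, qualitative form.** If $Q\ll Q_0$, then every $Q_0$-semimartingale is a $Q$-semimartingale.

**(T4) Burkholder–Davis–Gundy inequality.** For $p\ge2$ and progressively measurable $\alpha$,

$$
\mathbb E\sup_{r\le t}\Big|\int_0^r\alpha\,\mathrm dW\Big|^p\le C_p\,\mathbb E\Big(\int_0^t|\alpha|^2\,\mathrm dr\Big)^{p/2}.
$$

**(T5) Kolmogorov's criterion.** Let $(U(a))_{a\in\mathbb R^k}$ take values in a separable Banach space. If $\mathbb E\|U(a)-U(a')\|^p\le C|a-a'|^p$ for some $p>k$, then $U$ has a continuous version.

**Notation.** Let $\sigma$ be the matrix with columns $\sigma_i$, and let $c=\sum_{i=1}^m(\nabla\sigma_i)\sigma_i$. The Itô forms of (1) and of the first equation of (3) are

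$$
\begin{aligned}
\mathrm d\Phi_t&=(b+\tfrac12c)(\Phi_t,t)\,\mathrm dt+\sigma(\Phi_t,t)\,\mathrm dW_t,\\
\mathrm d\hat\Psi_u&=(-b+\tfrac12c)(\hat\Psi_u,T-u)\,\mathrm du+\sigma(\hat\Psi_u,T-u)\,\mathrm dB_u .
\end{aligned}\tag{9}
$$

All coefficients in (9) are bounded and Lipschitz in space.

## Appendix C. Details on Unbounded Coefficients

The class $C_b^{\infty,1}$ can also be read as bounding only the derivatives of positive order. The coefficients in (9) are then locally Lipschitz with linear growth. So the state equations, and with them the linear equation for $K$, have non-exploding solutions from each fixed point.

Multiply every $V_i$ by a smooth, compactly supported function of $x$ that equals $1$ on $\{|x|\le n\}$. Section 3 applies to the resulting processes $\Phi^n,\Psi^n,K^n$. Consider the random open sets

$$
D_n=\{z:\sup_t|\Phi^n_t(z)|<n\},\qquad E_n=\{y:\sup_s|\Psi^n_s(y)|<n\}.
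$$

Almost surely, for all $k\ge n$, we have $\Phi^k=\Phi^n$ on $D_n$ and $(\Psi^k,K^k)=(\Psi^n,K^n)$ on $E_n$. At rational points this is uniqueness up to the exit time from the ball, and continuity gives the rest. These processes therefore glue to continuous fields on $D=\bigcup_n D_n$ and $E=\bigcup_n E_n$. By non-explosion, each fixed point lies almost surely in both sets, and the glued fields are versions of $\Phi$ and $(\Psi,K)$.

If $z\in D_n$, then Lemma 3.2 gives $\Psi^n_t(\Phi^n_T(z))=\Phi^n_t(z)$ for all $t$, so $\Phi_T(z)\in E_n$. Since $D_n$ is open, (8) for the truncated coefficients is exactly (8) for the original coefficients at $z$. Hence (8) holds almost surely on all of $D$. In particular, it holds almost surely for each given $z$, which is the assertion of Li et al.

If (1) has a jointly continuous version on the whole space, as in their setting, then $D=\mathbb R^d$. Indeed, near any point that version is bounded by some $n-1$. It agrees there with $\Phi^n$ at rational points, and hence throughout the neighborhood.

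## Appendix D. Related Work

**Proofs of the Adjoint Formula.** The theorem is due to Li et al. (2019), who build on Theorems 3.4.3 and 3.7.1 and Proposition 2.4.3 of Kunita (2019). Hodgkinson et al. (2020) recover the method through rough paths. Kidger (2022, Theorem C.37) and Cass and Salvi (2024, Theorem 3.3.8) derive the adjoint equation by approximating the driver with paths of bounded variation and passing to the limit. These are the simplest earlier proofs we know. Hu and Leok (2026) obtain adjoint sensitivities from conservation laws for rough Hamiltonian systems. Identity (5) is a finite-difference form of the familiar conservation of the pairing between adjoint and tangent vectors. The primer of Leburu et al. (2026) is deliberately informal and refers to rough paths for the rigorous theory.

**Differences of Solutions.** Writing the difference of two solutions as the solution of a linear equation is Hadamard's device from ODE theory. Combined with Kolmogorov's criterion, it underlies the classical proofs that stochastic flows are differentiable (Meyer, 1981; Kunita, 1984). Inverting the linear equation to prove injectivity is also classical (Uppman, 1982; Protter, 2005, Chapter V). Lemma 3.1 is a form of these arguments, and we claim no novelty for it.

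**Time Reversal.** Reversing a diffusion by adding its endpoint to the backward filtration appears in Pardoux (1986). Jacod and Protter (1988) reverse stochastic integrals in enlarged filtrations. Protter (2005, Section VI.4) treats SDEs with injective flows in this way, and that is the closest precedent we know for Appendix G. The use of absolute continuity to preserve semimartingales under enlargement is due to Jacod (1985).

Our contribution is the way these ideas are combined. With a Gaussian starting point, (5) supplies both the adaptedness and the absolute continuity that the reversal needs, even for degenerate noise. The same identity for the backward equation then gives the gradient.

## Appendix E. Discussion

The argument needs no Lévy areas, no smooth approximation of the noise, and no differentiation under a stochastic integral. Differentiability and surjectivity of $\Phi_T$ are conclusions of the last step and are never assumed.

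The rough path proofs do give more in other directions: they cover drivers that are not semimartingales, and they give continuity in the driver. Neither is part of the theorem proved here. We also do not address the separate result of Li et al. on the convergence of numerical solvers.

## Appendix F. Proof of Lemma 3.1

**Continuity.** Suppose that $U_0$ is deterministic and $\mathrm dU=\sum_{i=0}^m\alpha_i\,\mathrm dW^i$, with $|\alpha_i(t)|\le C|U_t|+g_t$. Then, for $p\ge2$,

$$
\mathbb E\sup_{t\le T}|U_t|^p\le C_p\Big(|U_0|^p+\int_0^T\mathbb E\,g_t^p\,\mathrm dt\Big). \tag{10}
$$

To see this, let $\tau_n$ be the first time that $|U|\ge n$, and put $f(t)=\mathbb E\sup_{r\le t\wedge\tau_n}|U_r|^p$. By (T4) and Hölder's inequality,

$$
f(t)\le C_p\Big(|U_0|^p+\int_0^T\mathbb E\,g_r^p\,\mathrm dr+\int_0^tf(r)\,\mathrm dr\Big).
$$

Apply Gronwall's lemma and let $n\to\infty$.

The Itô form of (4) is $\mathrm dH=\sum_{i=0}^mH\,N_i(\Phi(z),\Phi(z'),t)\,\mathrm dW^i$, where $N_i=-M_i$ for $i\ge1$ and

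$$
N_0=-M_0+\tfrac12\sum_{i=1}^m\Big(M_i^2-\big(\sigma_i(x,t)\cdot\nabla_x+\sigma_i(x',t)\cdot\nabla_{x'}\big)M_i\Big).
$$

Each $N_i$ is bounded and Lipschitz in $(x,x')$. In particular, $H$ exists by (T1). Taking $g=0$ in (10) gives

$$
\mathbb E\sup_t|\Phi_t(z)-\Phi_t(\bar z)|^p\le C_p|z-\bar z|^p,\qquad \mathbb E\sup_t|H_t(z,z')|^p\le C_p .
$$

Next apply (10) to $U=H(z,z')-H(\bar z,\bar z')$, with

$$
g=C\,|H(\bar z,\bar z')|\,\big(|\Phi(z)-\Phi(\bar z)|+|\Phi(z')-\Phi(\bar z')|\big).
$$

The Cauchy–Schwarz inequality and the previous two bounds give

$$
\mathbb E\sup_t|U_t|^p\le C_p\big(|z-\bar z|+|z'-\bar z'|\big)^p.
$$

Take $p>2d$ and apply (T5) in the space of continuous paths. This gives jointly continuous versions of $\Phi$ and $H$, which we take to be Borel functions of their arguments and of $W$.

**The identity.** Fix $z,z'$ and put $\Delta=\Phi(z)-\Phi(z')$. Then $\mathrm d\Delta=\sum_iM_i\Delta\circ\mathrm dW^i$, with $M_i$ evaluated as in (4). The Stratonovich product rule gives

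$$
\mathrm d(H\Delta)=\sum_{i=0}^m\big(-HM_i\Delta+HM_i\Delta\big)\circ\mathrm dW^i=0 .
$$

So (5) holds almost surely for all $t$ and all rational $z,z'$. By continuity it holds for all $z,z'$. ∎

## Appendix G. Proof of Lemma 3.2

We use the following rule to substitute random points into limits.

> **Substitution.** Let $R_n$ be Borel functions such that $R_n(x,W)\to0$ in probability for each $x\in\mathbb R^d$. Suppose that the law of $(\zeta,W)$ is absolutely continuous with respect to $\mu\otimes\mathrm{Law}(W)$ for some probability measure $\mu$. Then $R_n(\zeta,W)\to0$ in probability.

Indeed, Fubini's theorem and dominated convergence give convergence in probability under the product measure, and absolute continuity preserves it.

Enlarge the probability space by a standard Gaussian vector $\xi\in\mathbb R^d$ independent of $W$, and put

$$
X_t=\Phi_t(\xi),\qquad \eta=X_T,\qquad Y_t=\Psi_t(\eta).
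$$

Let $(\mathcal G_u)$ be the usual augmentation of $\sigma(\eta)\vee\mathcal F_{T-u,T}$. This is the filtration generated by $\eta$ and $B$. We show that $X_{T-u}$ and $Y_{T-u}$ solve the same Lipschitz SDE in this filtration.

**Step 1: $B$ is a $\mathcal G$-semimartingale.** Fix a Wiener path for which Lemma 3.1 holds. On each ball, (5) and the continuity of $H_T$ give

$$
|z-z'|\le C\,|\Phi_T(z)-\Phi_T(z')|,
$$

where $C$ depends on the ball and the path. So the restriction of $\Phi_T$ to the ball has a Lipschitz inverse on its image. Lipschitz maps between subsets of $\mathbb R^d$ send Lebesgue-null sets to null sets. Hence the preimage under $\Phi_T$ of every null set is null. Applying this to the sections of a null set of $\mathrm{Law}(\xi)\otimes\mathrm{Law}(W)$, Fubini's theorem gives

$$
\mathrm{Law}(\eta,W)\ll\mathrm{Law}(\xi)\otimes\mathrm{Law}(W). \tag{11}
$$

Equivalently, $\mathrm{Law}(\eta,B)\ll\mathrm{Law}(\xi,B)$. Give $\mathbb R^d\times C([0,T],\mathbb R^m)$ the canonical filtration in which the first coordinate is known at time $0$. The path coordinate is a Wiener process under $\mathrm{Law}(\xi,B)$. By (T3), it is a semimartingale under $\mathrm{Law}(\eta,B)$, which is the claim.

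**Step 2: Both reversed processes are $\mathcal G$-adapted.** Fix $t$. Since $\Psi_t(y)$ is $\mathcal F_{t,T}$-measurable and continuous in $y$, the variable $Y_t$ is $\mathcal G_{T-t}$-measurable.

For $X_t$, let $\Phi_{t,r}(x)$ be the solution of the forward equation started from $x$ at time $t$. By Lemma 3.1 on $[t,T]$, the map $\Phi_{t,T}$ is continuous and injective. Its values are $\mathcal F_{t,T}$-measurable.

By (T2), the Itô equation for $\Phi_{t,\cdot}(x)$ can be written as a limit in probability of Riemann sums. The variable $X_t$ is independent of the increments of $W$ after time $t$, so the substitution rule, applied to those increments, lets us put $x=X_t$. In the same way, $X=\Phi(\xi)$ solves the forward equation. Uniqueness in (T1) now gives $\eta=\Phi_{t,T}(X_t)$ almost surely.

Let $S$ be a closed ball with a countable dense subset $S'$. By compactness, continuity and injectivity, up to a null set,

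$$
\{X_t\in S\}=\Big\{\inf_{q\in S'}|\Phi_{t,T}(q)-\eta|=0\Big\}\in\mathcal G_{T-t}.
$$

So $X_t$ is $\mathcal G_{T-t}$-measurable.

**Step 3: Both processes satisfy the same relation.** Fix $t$, and let $t=r_0<\dots<r_n=T$ be the uniform partition of $[t,T]$. For a continuous process $U$, consider the relation

$$
U_T-U_t=\int_t^T(b-\tfrac12c)(U_r,r)\,\mathrm dr+\lim_{n\to\infty}\sum_{k=1}^n\sigma(U_{r_k},r_k)\,(W_{r_k}-W_{r_{k-1}}), \tag{12}
$$

where the limit is in probability. This relation refers to no filtration.

For $U=\Psi(y)$, it is the second equation of (9) combined with (T2), because right endpoints become left endpoints when time is reversed.

For $U=\Phi(z)$, the first equation of (9) gives the analogous relation with left endpoints and drift $b+\frac12c$. By (T2) and Itô's formula, the right-point sums minus the left-point sums converge to

$$
\sum_{i=1}^m\big[\sigma_i(U,\cdot),W^i\big]_t^T=\int_t^Tc(U_r,r)\,\mathrm dr .
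$$

So $\Phi(z)$ satisfies (12) as well.

By the substitution rule, (12) holds for $X=\Phi(\xi)$, since $\xi$ is independent of $W$. It also holds for $Y=\Psi(\eta)$, by (11).

**Step 4: Uniqueness.** Let $U$ be either $X$ or $Y$, and put $\hat U_u=U_{T-u}$. By Steps 1 and 2, we may apply (T2) in the filtration $\mathcal G$. This turns (12) into the Itô equation

$$
\hat U_u=\eta+\int_0^u(-b+\tfrac12c)(\hat U_v,T-v)\,\mathrm dv+\int_0^u\sigma(\hat U_v,T-v)\,\mathrm dB_v .
$$

Its coefficients are Lipschitz, its driver is a continuous $\mathcal G$-semimartingale, and $\eta$ is $\mathcal G_0$-measurable. By (T1), $X$ and $Y$ are indistinguishable.

By Fubini's theorem, for Lebesgue-almost every $z$ we therefore have, almost surely, $\Psi_t(\Phi_T(z))=\Phi_t(z)$ for all $t$. Choose a countable dense set of such $z$. Both sides are continuous in $z$, so almost surely the identity holds for all $t$ and $z$. ∎
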